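\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\risk}{\mathcal{E}_n}
\newcommand{\pa}{\mathrm{pa}}
\DeclareMathOperator{\HSIC}{HSIC}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theoremA}{Theorem}[section]
\newtheorem{lemmaA}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Minimax Rate of HSIC Estimation for Regression Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With bounded kernels, the Hilbert-Schmidt independence criterion (HSIC) of observed random variables can be estimated at the rate $n^{-1/2}$. In causal discovery, however, HSIC is applied to variables that are not observed: the residuals of nonparametric regressions along a directed acyclic graph. We determine the minimax rate of this problem up to constants. The graph is fixed, the variables are bounded, the regression functions are $\beta$-H\"older with known $\beta$, and the distribution is otherwise arbitrary. For continuous bounded translation-invariant characteristic kernels whose spectral measures have four moments, such as the Gaussian kernel, the rate is $n^{-1/2}+(n\log n)^{-\beta/p}$, where $p$ is the largest number of regressors of a node. For Mat\'ern kernels of order $\alpha<2$, the term $\big[(\log n/n)^{\beta/(2\beta+p)}/\log n\big]^{\alpha}$ has to be added. In particular, with the Laplace kernel the minimax rate is slower than $n^{-1/4}$ for every $\beta$.
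\end{abstract}

\section{Introduction}

The Hilbert-Schmidt independence criterion (HSIC; \citealp{gretton05,pfister18}) measures the dependence of $M\ge2$ random variables by a kernel distance between their joint law and the product of their marginals. When the variables are observed, its estimation is well understood. \citet{kalinke24} proved that the rate $n^{-1/2}$ of the usual estimators is minimax optimal for all continuous bounded translation-invariant characteristic kernels on $\R^d$. \citet{cribeiro26} extended the lower bound to topological spaces and unbounded kernels.

One of the main uses of HSIC lies outside these results. In causal discovery with additive noise models \citep{hoyer08,peters14,mooij16,pfister18,kalinke23}, each variable is regressed on its parents in a candidate graph, and the graph is scored by the HSIC of the residuals. The true residuals depend on unknown regression functions, and regression error can both create and hide dependence. \citet{sen14} analyzed residual-based HSIC for linear models. \citet{mooij16} proved consistency with nonparametric regression. The closest work is that of \citet{wornbard26}, who develop semiparametrically efficient inference for the covariance operator of covariates and residuals. To our knowledge, it has remained open exactly when the rate $n^{-1/2}$ is attainable, and what replaces it otherwise.

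We answer both questions for a fixed graph, bounded variables and regression functions of known H\"older smoothness $\beta$. No densities are assumed, and the noise may depend on the regressors in any way. The latter matters because most candidate graphs are wrong. Our \textbf{contributions} are the following.
\begin{itemize}
\item For kernels as above whose spectral measures have four moments, we show that the minimax rate is $n^{-1/2}+(n\log n)^{-\beta/p}$, where $p$ is the largest number of scalar regressors of a node. The gain of $\log n$ in the sample size is attained by extrapolating the iterates of stochastic gradient descent.
\item We show that, in contrast to the observed case, the rate depends on the kernel. For spectral tails of order $u^{-2\alpha}$ with $\alpha<2$, which covers the Laplace kernel and the Mat\'ern kernels of order below $2$, we find the additional term of the rate, including its logarithmic factor.
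\item Under the same assumptions, we obtain the same rates for the cross-covariance operator of the residuals.
\end{itemize}

Section~\ref{sec:notations} sets up the notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them. Two elementary lemmas are proved in Appendix~\ref{sec:aux}, and the results that we quote are stated in Appendix~\ref{sec:ext}.

\section{Notations}\label{sec:notations}

We write $[M]=\{1,\dots,M\}$, $\ii=\sqrt{-1}$, and $|\cdot|$ for the Euclidean norm. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Positive constants $c,C$ may change from line to line. They may depend on the dimensions, the graph, the kernels and the H\"older parameters introduced below, but not on $n$ or on the distribution.

Let $\R^d=\times_{m=1}^M\R^{d_m}$ with $M\ge2$. Throughout, $k_m$ is a continuous bounded translation-invariant characteristic kernel on $\R^{d_m}$, scaled so that $k_m(0,0)=1$, and $k=\otimes_{m}k_m$ has reproducing kernel Hilbert space $\mathcal H_k$. By Theorem~\ref{thm:spectral}, the spectral measure $\Lambda_m$ of $k_m$ is a probability measure with full support. That of $k$ is $\Lambda=\otimes_m\Lambda_m$. For $t=(t_m)_{m=1}^M\in\R^d$, let $t^{[m]}$ be obtained by setting all blocks except $t_m$ to zero. Let $\Lambda^{[m]}$ be the image of $\Lambda$ under $t\mapsto t^{[m]}$, and put $\Lambda^{[0]}=\Lambda$. For $\psi:\R^d\to\mathbb C$ define
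\[
\Gamma\psi(t)=\psi(t)-\prod_{m=1}^M\psi\big(t^{[m]}\big).
\]
A random vector $Z$ with characteristic function $\psi$ has the centered cross-covariance operator $C_Z=\E k(\cdot,Z)-\otimes_m\E k_m(\cdot,Z_m)$, and
\[
\HSIC_k(Z)=\|C_Z\|_{\mathcal H_k}=\|\Gamma\psi\|_{L^2(\Lambda)}.
\]
If $\psi,\psi'$ are measurable functions bounded by $1$ in modulus, telescoping the product gives
\begin{equation}\label{eq:lip}
\|\Gamma\psi-\Gamma\psi'\|_{L^2(\Lambda)}\le\sum_{m=0}^M\|\psi-\psi'\|_{L^2(\Lambda^{[m]})}.
\end{equation}

Fix $\beta,R>0$ and let $\ell=\lceil\beta\rceil-1$. The H\"older ball $\mathcal C^\beta_p$ consists of the functions $f:[-1,1]^p\to[-1,1]$ whose partial derivatives of order at most $\ell$ are bounded by $R$ and whose partial derivatives of order $\ell$ are $(\beta-\ell)$-H\"older with constant $R$. On a cube of side $h$, such a function is within $Ch^\beta$ of its Taylor polynomial of degree $\ell$. We write $D$ for the dimension of the space of polynomials of degree at most $\ell$ in $p$ variables.

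A directed acyclic graph is given by parent sets $\pa(m)\subseteq[m-1]$. Put $p_m=\sum_{j\in\pa(m)}d_j$, and assume that $\I=\{m:p_m\ge1\}$ is not empty. The model $\mathcal P_\beta$ consists of \emph{all} Borel laws $\P$ of $X=(X_m)_{m=1}^M\in[-1,1]^d$ such that, for $m\in\I$, every coordinate of
\[
f_m(x)=\E\big[X_m\mid X_{\pa(m)}=x\big]
\]
has a version in $\mathcal C^\beta_{p_m}$. For $m\notin\I$ we set $f_m=0$; centering these blocks would not change HSIC. The residuals and our target are
\[
\varepsilon=\big(X_m-f_m(X_{\pa(m)})\big)_{m=1}^M,\qquad H(\P)=\HSIC_k(\varepsilon).
\]
From now on, $\psi$ is the characteristic function of $\varepsilon$. For $M=2$ and $\pa(2)=\{1\}$, the target is the HSIC of a covariate vector and the regression error.

\section{Results}\label{sec:results}

We study the minimax risk
\[
\risk=\inf_{\hat H_n}\sup_{\P\in\mathcal P_\beta}\E\big|\hat H_n-H(\P)\big|,
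\]
where $\hat H_n$ ranges over all estimators based on $n$ i.i.d.\ copies of $X$. For $m\in\I$, define
\[
r_m=n^{-1/2}+(n\log n)^{-\beta/p_m},\qquad
\delta_m=n^{-\frac{\beta}{2\beta+p_m}},\qquad
T_m=\log n\,\Big(\frac n{\log n}\Big)^{\frac{\beta}{2\beta+p_m}}.
\]
Here $\delta_m$ is the usual regression rate, and $T_m$ will be the largest frequency at which the law of $\varepsilon_m$ can be learned. All statements are for sufficiently large $n$.

By \eqref{eq:lip}, an upper bound follows from an estimator of $\psi$. At low frequencies, the main task is to estimate the first-order effect of the regression error. The next lemma does this.

\begin{lemma}[A linear functional under arbitrary design]\label{lem:linear}
Let $(U,Y,B)$ have any law on $[-1,1]^p\times[-1,1]\times\{z\in\mathbb C:|z|\le1\}$ such that $f=\E[Y\mid U=\cdot\,]\in\mathcal C_p^\beta$. There is an estimator of $\E[Bf(U)]$ from $n$ i.i.d.\ copies, not depending on the law, with root mean squared error at most $C\big(n^{-1/2}+(n\log n)^{-\beta/p}\big)$.
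\end{lemma}

A first-order correction is useless at frequencies above $1/\delta_m$. To reach $T_m$ we need a second estimator.

\begin{lemma}[Characteristic function of the residuals]\label{lem:cf}
There are $\epsilon>0$ and estimators $\hat\psi_1,\hat\psi_2$, bounded by $1$ in modulus, such that $\E\|\hat\psi_j-\psi\|_{L^2(\nu)}\le C\|e_j\|_{L^2(\nu)}$ for all $\P\in\mathcal P_\beta$ and all finite measures $\nu$ on $\R^d$, where $C$ does not depend on $\nu$ and
\[
e_1(t)=n^{-1/2}+\sum_{m\in\I}\big(|t_m|r_m+|t_m|^2\delta_m^2\big),\qquad
e_2(t)=n^{-\epsilon}+\sum_{m\in\I}\min\Big(1,\frac{|t_m|}{T_m}\Big)^{1+\frac{p_m}{2\beta}}.
\]
\end{lemma}

Our main result gives a lower bound for all kernels considered here, and shows that combining the two estimators matches it when the spectral tails are regular.

\begin{theorem}[Minimax rate of residual HSIC]\label{thm:main}
Let $k_1,\dots,k_M$ be continuous bounded translation-invariant characteristic kernels, and let $\beta>0$.
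\begin{enumerate}[label=(\roman*)]
\item There are constants $c,C>0$ such that
\[
\risk\ge c\max_{m\in\I}\Big\{r_m+\Lambda_m\big(|t_m|>CT_m\big)^{1/2}\Big\}.
\]
\item Suppose that, for each $m\in\I$, either $\int|t_m|^4\d\Lambda_m<\infty$, in which case we set $\alpha_m=\infty$ and $T_m^{-\infty}=0$, or $\Lambda_m(|t_m|>u)\asymp u^{-2\alpha_m}$ for $u\ge1$ with some $\alpha_m\in(0,2)$. Then
\[
\risk\asymp\xi_n:=n^{-1/2}+\max_{m\in\I}\Big\{(n\log n)^{-\beta/p_m}+T_m^{-\alpha_m}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Cross-covariance operator of the residuals]\label{cor:operator}
Under the assumptions of Theorem~\ref{thm:main}(ii),
\[
\inf_{\hat C_n}\sup_{\P\in\mathcal P_\beta}\E\big\|\hat C_n-C_\varepsilon\big\|_{\mathcal H_k}\asymp\xi_n.
\]
\end{corollary}

\begin{remark}~
\begin{enumerate}[label=(\alph*)]
\item \textbf{When the parametric rate survives.} In Theorem~\ref{thm:main}(ii), $\risk\asymp n^{-1/2}$ if and only if $\beta\ge p_m/2$ and $\alpha_m\ge1+p_m/(2\beta)$ for all $m\in\I$. Gaussian kernels and Mat\'ern kernels of order above $2$ have $\alpha_m=\infty$. A Mat\'ern kernel of order $\alpha<2$ has $\alpha_m=\alpha$, and the Laplace kernel has $\alpha_m=1/2$.

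\item \textbf{Relation to \citet{kalinke24} and \citet{cribeiro26}.} For observed variables, all these kernels have the same rate, and two hypotheses suffice to prove it. Our lower bounds for the two new terms use mixtures whose moments agree up to an order proportional to $\log n$.

\item \textbf{Relation to semiparametric estimation.} The estimator $\hat\psi_1$ is a first-order bias correction, a standard device; see \citet{wornbard26} for semiparametric inference on residual kernel dependence. Functionals like that of Lemma~\ref{lem:linear} were studied by \citet{robins08,robins09}. If only one of their two regression functions is smooth, their results point to the threshold $\beta=p/2$, and to the rate $n^{-2\beta/(2\beta+p)}$ below it for a sufficiently smooth design density. Undersmoothing on separate folds is used by \citet{newey18}. Lemma~\ref{lem:linear} needs no assumption on the design, and Section~\ref{sec:lower} shows that its slower rate is then optimal.

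\item \textbf{Relation to polynomial methods.} Gaining a factor $\log n$ in sample size by extrapolation, and lower bounds based on Chebyshev polynomials, are known from the estimation of unseen species \citep{orlitsky16,wu19}. We apply extrapolation to the averaged least-mean-squares algorithm \citep{bach13}. Polynomial approximation and moment matching for nonsmooth functionals of a regression function go back to \citet{lepski99}; see also \citet{cai11} and \citet{han20}. To obtain the exact logarithm in $T_m$, we combine them with a truncation across resolutions of the kind introduced by \citet{smolyak63}.

\item \textbf{Scope.} The estimators use $\beta$, and we make no claim about their running time. The lower bounds use discrete distributions, so smoothness assumptions on the design or the noise may allow faster rates. They concern estimation, and testing $H(\P)=0$ may be easier. The Mat\'ern kernel of order exactly $2$ is covered by part (i) only.
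\end{enumerate}
\end{remark}

\section{Proofs}\label{sec:proofs}

We prove the four statements in order. Splitting the sample into a bounded number of folds only affects constants, so we write $n$ for the size of each fold. An estimator of a number in the unit disc is always projected onto that disc at the end, which does not increase its error. Choices among points or weights are made by a fixed measurable rule.

\subsection{Proof of Lemma~\ref{lem:linear}}

Let $P$ be the law of $U$ and $b=\E[B\mid U=\cdot\,]$. The target is $\int bf\,\d P$.

\subsubsection*{The case $\beta\ge p/2$}

We build a matrix $(w_{ij})$ with zero diagonal from $U_1,\dots,U_n$. Initially all indices are active. While $s\ge4D$ indices are active, perform the following round. Divide $[-1,1]^p$ into $\lfloor(s/4D)^{1/p}\rfloor^p$ equal cubes, and in each cube form as many disjoint groups of $2D$ active points as possible. At least $s/2$ points are grouped. Apply Lemma~\ref{lem:interp} to each group. For each point $U_i$ outside the basis of its group, store its weights in row $i$ and deactivate $i$. Then
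\[
\Big|f(U_i)-\sum_jw_{ij}f(U_j)\Big|\le Cs^{-\beta/p}\le Cs^{-1/2}.
\]
The fewer than $4D$ rows left at the end are set to zero.

A round deactivates at least $s/4$ indices, so at most $(3/4)^ln$ are active after $l$ rounds. Hence the interpolation errors sum to at most $C\sqrt n$. Each row has $\ell^1$ norm at most $D$. The $\ell^1$ norm of a column grows by at most $2D$ in each round in which its index is active. The squares of these column norms therefore sum to at most $C\sum_{l\ge0}(2l+1)(3/4)^ln\le Cn$.

The estimator is $n^{-1}\sum_{i,j}B_iw_{ij}Y_j$. Given $U_1,\dots,U_n$, its mean is within $Cn^{-1/2}$ of $n^{-1}\sum_ib(U_i)f(U_i)$, and its variance is at most $C/n$ by the Efron--Stein inequality. The claim follows.

\subsubsection*{The case $\beta<p/2$}

We use three folds. Let $J$ be the largest integer with $2^{Jp}\le n\log n$, and put
\[
\eta=2^{-J\beta}\asymp(n\log n)^{-\beta/p},\qquad J_0=\lfloor J(1-2\beta/p)\rfloor,\qquad K=2^{J_0p}\asymp2^{J(p-2\beta)}\asymp\eta^2n\log n.
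\]

\paragraph{Features.} At level $l$, divide $[-1,1]^p$ into $2^{lp}$ dyadic cubes. For such a cube $Q$, let $v_Q$ be the vector of monomials of degree at most $\ell$ in the coordinates that map $Q$ to $[-1,1]^p$, set to zero outside $Q$. Let $g_l$ be the piecewise Taylor polynomial of $f$ at level $l$. In the bases $v_Q$, the coefficients of $g_{J_0}$ are bounded by $C$, and those of $g_l-g_{l-1}$ by $C2^{-l\beta}$.

Set $\tau_{J_0}=c$ and $\tau_l=c\,2^{-(J-l)(p-2\beta)/2}$ for $J_0<l\le J$, with a constant $c$ such that $D\sum_l\tau_l\le1$. For each of the $K$ cubes $A$ of level $J_0$, let $u_A$ be the concatenation of the vectors $\sqrt{\tau_l}\,v_Q$ over all $Q\subseteq A$ of levels $l=J_0,\dots,J$. Then $|u_A|\le1$, and $g_J=\langle a_A,u_A\rangle$ on $A$ for a vector $a_A$ with
\[
|a_A|^2\le C+C\sum_{l=J_0+1}^J\frac{2^{lp}}{K}\,\frac{2^{-2l\beta}}{\tau_l}\le C+C\frac{2^{J(p-2\beta)}}K\le C.
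\]

Let $\hat P$ be the empirical law of $U$ in the first fold. By the Chernoff bound, $P(A)\le2\hat P(A)+1/K$ for all $A$, except with probability $Ke^{-n/(8K)}=o(1/n)$. We condition on a first fold with this property. The numbers $w_A=1/(2+2K\hat P(A))$ satisfy
\[
w_A\le\tfrac12,\qquad w_AP(A)\le1/K,\qquad\sum_A1/w_A=4K.
\]
Let $\phi=(\sqrt{w_A}\,u_A)_A$ and $\theta=(a_A/\sqrt{w_A})_A$. Define the map $S\vartheta=\langle\vartheta,\phi\rangle$ into $L^2(P)$ and the block diagonal matrix $\Sigma=S^*S$. Then $|\phi|^2\le1/2$, $0\preceq\Sigma\preceq I/2$, and
\begin{equation}\label{eq:approx}
f=S\theta+e,\qquad|\theta|^2\le CK,\qquad\|e\|_\infty\le C\eta.
\end{equation}

\paragraph{Stochastic gradient descent.} On the second fold, start from $\vartheta_0=0$ and iterate
\[
F_{i-1}=\langle\vartheta_{i-1},\phi\rangle,\qquad\rho_i=Y_i-F_{i-1}(U_i),\qquad\vartheta_i=\vartheta_{i-1}+\rho_i\phi(U_i).
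\]
Taking expectations gives
\begin{equation}\label{eq:mean}
f-\E F_i=(I-SS^*)^if,\qquad
\E\vartheta_i=\big(I-(I-\Sigma)^i\big)\theta+\sum_{j<i}(I-\Sigma)^jS^*e.
\end{equation}
We have $\sqrt\lambda\sum_{j<i}(1-\lambda)^j\le\sqrt i$ for $\lambda\in[0,1]$. So for $i\le n$, block $A$ of $\E\vartheta_i$ has norm at most $C/\sqrt{w_A}+C\eta\sqrt{nP(A)}$. Since $|\phi|^2\le w_A$ on $A$, it follows that $|\E F_i|\le C+C\eta\sqrt{n/K}\le C$ everywhere. Choose a constant $C_0\ge\max_{i\le n}(1+\|\E F_i\|_\infty)^2$.

With the martingale differences $\zeta_i=\rho_i\phi(U_i)-\E[\rho_i\phi(U_i)\mid\vartheta_{i-1}]$, we have
\begin{equation}\label{eq:mart}
\vartheta_i-\E\vartheta_i=(I-\Sigma)(\vartheta_{i-1}-\E\vartheta_{i-1})+\zeta_i.
\end{equation}
Suppose that $\Cov(\vartheta_{i-1})\preceq2C_0I$. Then $\E[\rho_i^2\mid U_i]\le C_0+2C_0|\phi(U_i)|^2\le2C_0$. Hence $\Cov(\zeta_i)\preceq2C_0\Sigma$, and $\Cov(\vartheta_i)\preceq2C_0((I-\Sigma)^2+\Sigma)\preceq2C_0I$. By induction, for all $i\le n$,
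\begin{equation}\label{eq:second}
\Cov(\zeta_i)\preceq2C_0\Sigma,\qquad\sup_x\E F_i(x)^2\le C.
\end{equation}

Let $L=\lceil a\log n\rceil$ with a constant $a>0$ chosen below, and let $N=\lfloor n/(L+1)\rfloor$. For $j=0,\dots,L$, let $\bar F_j$ be the average of $F_i$ over $jN\le i<(j+1)N$. For real $h\in L^2(P)$, unrolling \eqref{eq:mart} gives
\[
\int h(\bar F_j-\E\bar F_j)\,\d P=\frac1N\sum_{i\le n}\big\langle G_{ij}(\Sigma)S^*h,\zeta_i\big\rangle.
\]
Here $G_{ij}(\lambda)$ is a possibly empty sum of distinct powers of $1-\lambda$, so $0\le\lambda G_{ij}(\lambda)\le1$. By \eqref{eq:second},
\begin{equation}\label{eq:var}
\Var\Big(\int h\bar F_j\,\d P\Big)\le\frac{2C_0}{N^2}\sum_{i\le n}\big|\Sigma^{1/2}G_{ij}(\Sigma)S^*h\big|^2\le\frac{CL^2}n\|h\|_{L^2(P)}^2.
\end{equation}

\paragraph{Extrapolation.} Define the polynomial $q(z)=\sum_{j=0}^Lc_jz^j$ by
\[
q(\cos^2x)=\frac{\sin((2L+1)x)}{(2L+1)\sin x}.
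\]
Then $q(1)=1$, and on $[0,1]$ we have $|q|\le1$ and $(1-z)q(z)^2\le(2L+1)^{-2}$. The three-term recurrence of the Chebyshev polynomials of the second kind gives $\sum_j|c_j|\le9^L$.

Put $\hat f=\sum_jc_j\bar F_j$. By \eqref{eq:mean}, $f-\E\hat f=\varphi(SS^*)f$, where
\[
\varphi(\lambda)=q(z)\,\frac{1-z}{N\lambda},\qquad z=(1-\lambda)^N.
\]
Since $1-z\le N\lambda$, we have $|\varphi|\le1$ and $\lambda\varphi(\lambda)^2\le1/(NL^2)$ on $[0,1]$. With \eqref{eq:approx},
\[
\|f-\E\hat f\|_{L^2(P)}\le C\eta+\frac{|\theta|}{L\sqrt N}\le C\eta+C\sqrt{\frac K{nL}}\le C\eta.
\]
The estimator is the average of $B_i\hat f(U_i)$ over the third fold. Its bias is at most $C\eta$. By \eqref{eq:second}, and by \eqref{eq:var} for the real and imaginary parts of $b$, its variance is at most $C\,81^LL^2/n$. This is $o(\eta^2)$ if $a\log81<1-2\beta/p$. \qed

\subsection{Proof of Lemma~\ref{lem:cf}}

Write $f(X)=(f_m(X_{\pa(m)}))_m$. Each coordinate of each block $m\in\I$ defines a scalar regression, and there are at most $d$ of them.

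\subsubsection*{The estimator $\hat\psi_1$}

On a first fold, apply Theorem~\ref{thm:fw} to each scalar regression, using piecewise polynomials of degree $\ell$ on $\asymp n^{p_m/(2\beta+p_m)}$ equal cubes. This gives estimators $\tilde f_m$ with coordinates in $[-1,1]$ whose squared $L^2(\P)$ errors $\Delta_m$ satisfy $\E\Delta_m\le C\delta_m^2$. Set $\tilde f_m=0$ for $m\notin\I$.

Condition on this fold and put $B=e^{\ii\langle t,X-\tilde f(X)\rangle}$. As $|e^{\ii x}-1-\ii x|\le x^2/2$,
\[
\Big|\psi(t)-\E\big[B(1+\ii\langle t,\tilde f(X)\rangle)\big]+\ii\,\E\big[B\langle t,f(X)\rangle\big]\Big|\le C\sum_{m\in\I}|t_m|^2\Delta_m.
\]
On fresh data, estimate the first expectation by a sample mean, and the second, coordinate by coordinate, by Lemma~\ref{lem:linear}. The resulting $\hat\psi_1(t)$ has conditional root mean squared error at most $C(1+\sum_m\Delta_m/\delta_m^2)\,e_1(t)$. Square this bound, integrate it with respect to $\nu$ and apply Jensen's inequality conditionally. Averaging over the first fold then proves the claim.

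\subsubsection*{The estimator $\hat\psi_2$}

It suffices to prove $\E|\hat\psi_2(t)-\psi(t)|^2\le Ce_2(t)^2$ for each $t$. We may assume $|t_m|\le T_m$ for all $m\in\I$, since otherwise the estimator $0$ will do. We use $n_0=\lfloor n^\kappa\rfloor$ evaluation points, and a separate fold of $n$ helper observations for each scalar regression. Let $\mathcal G$ be the $\sigma$-field generated by the evaluation points and, in each helper fold, by the regressors of the corresponding regression.

Consider one scalar regression, with regressor $U\sim P$ in $[-1,1]^p$, response $Y$, regression function $f$ and cutoff $T$. Let $s$ be the corresponding coordinate of $t$. We estimate $e^{-\ii sf(x)}$ at the regressor value $x$ of each evaluation point. With constants $a,c_0\in(0,1)$ chosen below, put
\[
L=\lceil a\log n\rceil,\qquad J=\Big\lceil\frac{2L}{\beta\log2}\Big\rceil,\qquad\tau=\max(|s|,\sqrt T),\qquad G=\Big\lceil\Big(\frac\tau{c_0L}\Big)^{1/\beta}\Big\rceil,
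\]
and $K=G^p$, $\eta=G^{-\beta}$. Then $|s|\eta\le c_0L$. As $\tau\ge\sqrt T$, we can fix $\kappa\in(0,1)$, independently of $a$, $c_0$ and $t$, such that $K\ge n^\kappa$ and $\eta^{-2}\ge n^\kappa$ in all regressions. For small $a$, the integers $N_l=\lceil\eta^{-2}2^{-l(p+2)}\rceil$ satisfy $N_l\le2\eta^{-2}2^{-l(p+2)}$ for $0\le l\le J$.

\paragraph{Replicates.} At level $l$, divide $[-1,1]^p$ into $K2^{lp}$ equal cubes. Let $Q$ be the level-$0$ cube of $x$, and let $n_Q$ be the number of evaluation points with regressor in $Q$. For $l=0,\dots,J$, assign to $x$ a collection of $4LN_l$ batches of helper indices, each of size
\[
b_l=\Big\lfloor\frac n{2^{l+3}n_QLN_l}\Big\rfloor.
\]
These sizes allow all batches of all evaluation points in $Q$ to be disjoint. We choose them so, using only the level-$0$ cubes of the evaluation points.

A level-$l$ batch \emph{succeeds} if at most $D$ of its points in the level-$l$ cube of $x$ carry weights $w_j\in[-1,1]$ with $\sum_jw_jv(U_j)=v(x)$ for all polynomials $v$ of degree at most $\ell$. We then call $\sum_jw_jY_j$ a \emph{replicate}. It is bounded by $D$, and its mean given $\mathcal G$ is within $C\eta2^{-l\beta}$ of $f(x)$. No response enters two replicates, so all replicates are independent given $\mathcal G$.

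By Lemma~\ref{lem:interp}, among $b_l+1$ points at most $D$ per level-$l$ cube cannot be represented in this way by the others. By exchangeability, a new draw from $P$ lies in $Q$ and makes a batch of size $b_l$ fail with probability at most $D2^{lp}/(b_l+1)$. Given the level-$0$ cubes of the evaluation points, a batch of $x$ thus fails with probability at most
\[
\frac{D2^{lp}}{(b_l+1)P(Q)}\le C2^{-l}\,\frac{L}{n\eta^2}\,\frac{n_Q}{P(Q)}.
\]
Moreover, $\E[n_Q/P(Q)]\le\sum_{Q'}(1+n_0P(Q'))\le2K$, where the sum is over the level-$0$ cubes. Call $x$ \emph{good} if at least half of its batches succeed at every level. This event belongs to $\mathcal G$. By Markov's inequality and the identity $(T/\log n)^{2+p/\beta}=n/\log n$,
\begin{equation}\label{eq:bad}
\Pr(x\text{ is not good})\le C\frac{KL}{n\eta^2}\le C\Big(\frac\tau T\Big)^{2+p/\beta}\le C\Big(\frac{|s|}T\Big)^{2+p/\beta}+\frac CT.
\end{equation}

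\paragraph{Estimating the exponential.} If $x$ is not good, set $E_x=0$. Now let $x$ be good and condition on $\mathcal G$. In this paragraph, $C$ does not depend on $a$ or $c_0$. Using disjoint replicates, let $\tilde y$ be an average of $LN_0$ replicates of level $0$, and let $y_{i,l}$ be an average of $N_l$ replicates of level $l$, for $i\in[L]$ and $0\le l\le J$. Put $y_{i,-1}=\tilde y$ and
\[
V_i(z)=\sum_{l=0}^J(y_{i,l}-y_{i,l-1})z^l,\qquad
E_x=e^{-\ii s\tilde y}\Bigg[\sum_{j=0}^L\frac{(-\ii s)^j}{j!}\prod_{i=1}^jV_i(z)\Bigg]_J.
\]
Here $[\,\cdot\,]_J$ denotes the sum of the coefficients of $z^0,\dots,z^J$.

Condition also on $\tilde y$, and let $v=\eta+|\tilde y-f(x)|$. The $V_i$ are then independent. Define
\[
\bar V_i(z)=\E V_i(z)+(f(x)-\E y_{i,J})z^{J+1},\qquad F(z)=\sum_{j=0}^L\frac{(-\ii s)^j}{j!}\prod_{i=1}^j\bar V_i(z).
\]
The added terms do not affect $[\,\cdot\,]_J$, so the mean of $E_x$ is $e^{-\ii s\tilde y}[F]_J$. The $l$-th coefficient of $\bar V_i$ is at most $Cv2^{-l\beta}$ in modulus. Hence $|F|\le e^{C|s|v}$ on the circle $|z|=2^{\beta/2}$, and Cauchy's estimates give
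\[
\big|[F]_J-F(1)\big|\le Ce^{C|s|v}2^{-J\beta/2}\le Ce^{C|s|v-L}.
\]
Since $\bar V_i(1)=f(x)-\tilde y$, the number $F(1)$ is a Taylor sum of $e^{-\ii s(f(x)-\tilde y)}$. Its remainder is at most $(|s|v)^{L+1}/(L+1)!\le e^{e|s|v-L}$.

For the second moment, the $l$-th coefficient of $V_i$ has $L^2$ norm at most $Cv2^{l(p+2)/2}$. By independence, the $L^2$ norm of $[\prod_{i\le j}V_i]_J$ is at most
\[
\sum_{l_1+\dots+l_j\le J}\ \prod_{i\le j}Cv2^{l_i(p+2)/2}\le2^{J(p+4)/2}\Big(Cv\sum_{l\ge0}2^{-l}\Big)^j.
\]
So $E_x$ has second moment at most $2^{J(p+4)}e^{C|s|v}$.

We now average over $\tilde y$. Hoeffding's lemma gives, with another constant $C'$,
\[
\E e^{C|s|v}\le2\exp\big(C'|s|\eta+C's^2\eta^2/L\big)\le2e^{L/2}
\]
if $c_0$ is small enough. Thus, for good $x$,
\begin{equation}\label{eq:exp}
\big|\E[E_x\mid\mathcal G]-e^{-\ii sf(x)}\big|\le Ce^{-L/2},\qquad\E\big[|E_x|^2\mid\mathcal G\big]\le e^{CL}.
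\end{equation}

\paragraph{Combining the regressions.} For each evaluation point $X'$, multiply $e^{\ii\langle t,X'\rangle}$ by its factors $E_x$ from all scalar regressions. Let $\hat\psi_2(t)$ be the average of these $n_0$ products. Given $\mathcal G$, the products are independent. By \eqref{eq:exp}, their second moments are at most $e^{CdL}\le n^{\kappa/2}$ if $a$ is small. If $X'$ is good in every regression, the conditional mean of its product is within $Ce^{-L/2}$ of $e^{\ii\langle t,\varepsilon'\rangle}$, where $\varepsilon'$ is the true residual of $X'$. Otherwise the product is zero. Hence
\[
\E|\hat\psi_2(t)-\psi(t)|^2\le C\Big(n^{-\kappa/2}+e^{-L}+\Pr(X'\text{ is not good in some regression})\Big).
\]
By \eqref{eq:bad}, this is at most $Ce_2(t)^2$ for a small $\epsilon>0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{sec:lower}

Fix $m\in\I$ and one coordinate of block $m$, and write $p=p_m$. Let $s$ denote the corresponding coordinate of $t$, and let $\Lambda_\circ$ be its law under $\Lambda$. This law has full support in $\R$. We first reduce the problem to a choice of two mixing distributions, following the method of two fuzzy hypotheses \citep{tsybakov09}, and then make three such choices.

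\paragraph{A family of distributions.} For even $G$, let $x_1,\dots,x_K$ be the centers of the $K=G^p$ equal subcubes of $[0,1]^p$. Let $\eta=c_1G^{-\beta}$ with a small constant $c_1\le1/4$. Give cell $j$ parameters $W_j\ge1$, $|b_j|\le1/2$ and $|u_j|\le\eta$. To generate $X$, draw $j$ with probability proportional to $W_j$. Let $X_{\pa(m)}$ be $x_j$ with independent uniform signs attached to its coordinates. Let the chosen coordinate of $X_m$ be $Y\in\{-1,0,1\}$, independent of the signs, with
\begin{equation}\label{eq:Y}
\Pr(Y=\pm1\mid j)=\frac{1+b_j}4\pm\frac{u_j}2,\qquad\Pr(Y=0\mid j)=\frac{1-b_j}2.
\end{equation}
All other coordinates of $X$ are zero.

This law belongs to $\mathcal P_\beta$. Indeed, $\E[Y\mid j]=u_j$. These values are interpolated by disjoint smooth bumps of width $1/G$ around the points $x_j$ and their reflections, and the sum of the bumps lies in $\mathcal C_p^\beta$ for small $c_1$. All other regression functions vanish; for the parents of $m$ this is due to the random signs.

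Given $j$, the residual vector has characteristic function $\psi_j(t)=\chi_j(t)g(s;b_j,u_j)$. Here $\chi_j(t)=\prod_{i=1}^p\cos(t'_ix_{j,i})$ with $t'=t_{\pa(m)}$, and
\[
g(s;b,u)=e^{-\ii su}\Big(\frac{1-b}2+\frac{1+b}2\cos s+\ii u\sin s\Big).
\]

\paragraph{The reduction.} Let $\pi_0,\pi_1$ be finitely supported laws of $(W,b,u)$ with the same marginal law of $W$. Put $\bar g_i(s)=\E_{\pi_i}[Wg(s;b,u)]/\E W$. Let $Q_i$ be the $\pi_i$-mixture of the laws of three independent Poisson variables whose means are $2nW/K$ times the probabilities in \eqref{eq:Y}. We claim that
\begin{equation}\label{eq:reduction}
K\|Q_1-Q_0\|_1\le1\quad\Longrightarrow\quad\risk\ge c\|\bar g_1-\bar g_0\|_{L^2(\Lambda_\circ)}-C\sqrt{V/K}.
\end{equation}
Here $V=\|W\|_\infty^2$. If $W\equiv1$, one may instead take $V=\sum_{i=0}^1\int\Var_{\pi_i}g(s;b,u)\,\d\Lambda_\circ(s)$.

To prove this, draw the parameters of the cells independently. Under prior $0$, all cells use $\pi_0$. Under prior $1$, the cells with $x_{j,1}<1/2$ use $\pi_1$ and the others use $\pi_0$. Suppose first that the sample size is Poisson with mean $2n\sum_jW_j/K\ge2n$. The counts of $(j,Y)$ are then sufficient and independent across cells, so the two mixtures are within $1/4$ in total variation. The Poisson sample has fewer than $n$ points with probability at most $2/n$. Hence the two mixtures for sample size $n$ are within $1/4+4/n\le1/2$ in total variation.

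Under either prior, let $\bar\psi=\sum_j\E[W_j\psi_j]/(K\E W)$. Then
\[
\psi-\bar\psi=\frac{\sum_jW_j(\psi_j-\bar\psi)}{\sum_jW_j}.
\]
The numerator has mean zero and independent terms, and the denominator is at least $K$. So
\[
\E|\psi(t)-\bar\psi(t)|^2\le K^{-2}\sum_j\Var\big(W_j(\psi_j(t)-\bar\psi(t))\big).
\]
By \eqref{eq:lip}, $H(\P)$ is within $C\sqrt{V/K}$ of $\|\Gamma\bar\psi\|_{L^2(\Lambda)}$ in mean. For the second choice of $V$ we use here that $g(0;b,u)=1$.

Let $\chi^-$ and $\chi^+$ be the averages of $\chi_j$ over the cells with $x_{j,1}<1/2$ and $x_{j,1}>1/2$. The function $(\chi^-+\chi^+)/2$ factorizes over the coordinates. Therefore $\Gamma\bar\psi=0$ under prior $0$, while under prior $1$
\[
\Gamma\bar\psi=\tfrac14(\chi^--\chi^+)(\bar g_1-\bar g_0).
\]
For $t'\in(1/2,1)^p$ we have $\chi^--\chi^+\ge(1-\cos\frac14)(\cos1)^{p-1}$, whatever $G$ is. This set has positive measure, and $t'$ and $s$ are independent under $\Lambda$. So the two values of $\|\Gamma\bar\psi\|_{L^2(\Lambda)}$ differ by at least $c\|\bar g_1-\bar g_0\|_{L^2(\Lambda_\circ)}$. As the total variation distance is at most $1/2$, under one of the priors any estimator has mean distance at least a quarter of this difference from $\|\Gamma\bar\psi\|_{L^2(\Lambda)}$. This proves \eqref{eq:reduction}.

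Two of our choices have $W\equiv1$ and $b\equiv-1/2$. We then abbreviate
\begin{equation}\label{eq:g}
g_u(s)=g(s;-\tfrac12,u)=e^{-\ii su}\Big(\frac{3+\cos s}4+\ii u\sin s\Big).
\end{equation}
In this case, the Poisson likelihood ratios of $u$ and $u'$ with respect to $u=0$ have inner product $\exp(8nuu'/K)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chi}
\|Q_1-Q_0\|_1^2\le\sum_{l\ge1}\frac{(8n/K)^l}{l!}\big(\E_{\pi_1}u^l-\E_{\pi_0}u^l\big)^2.
\end{equation}

\paragraph{The parametric term.} Take $G=2$, $W\equiv1$ and $b\equiv-1/2$. Let $\pi_0$ put $u=0$, and let $\pi_1$ put $u$ at a fixed point of $[0,u_0]$, where $u_0=cn^{-1/2}$. By \eqref{eq:chi}, the premise of \eqref{eq:reduction} holds for small $c$, and $V=0$.

By \eqref{eq:g}, $|g_u(s)-g_0(s)|\ge\frac12|e^{-\ii su}-1|-u$. The average of $|e^{-\ii su}-1|^2$ over $u\in[0,u_0]$ is of order $\min(1,s^2u_0^2)$. So there is a constant $s_0\ge1$ such that, for $|s|\ge s_0$, the average of $|g_u(s)-g_0(s)|^2$ is at least $c\min(1,s^2/n)$. Choosing the best $u$ and using $\Lambda_\circ(|s|\ge s_0)>0$, we obtain
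\begin{equation}\label{eq:param}
\risk^2\gtrsim\int_{|s|\ge s_0}\min(1,s^2/n)\,\d\Lambda_\circ\gtrsim\frac1n+\int\min(1,s^2/n)\,\d\Lambda_\circ.
\end{equation}

For the other two choices, let $L=\lceil3\log n\rceil$, and take the nodes $z_j$ and weights $\omega_j$ from Lemma~\ref{lem:cheb}.

\paragraph{The design term.} By \eqref{eq:param}, we may assume $\beta<p/2$. Let $G$ be the smallest even integer with $K\ge8enL$, so that $\eta\asymp(n\log n)^{-\beta/p}$. Let $(W,\zeta)$ equal $(z_j,\operatorname{sign}\omega_j)$ with probability $|\omega_j|/(9z_j)$, and split the remaining probability equally between $(1,1)$ and $(1,-1)$. Then
\begin{equation}\label{eq:moments}
1\le W\le L^2,\qquad\E W\le2,\qquad\E[\zeta W]=\tfrac19,\qquad\E[\zeta W^l]=0\quad(2\le l\le L).
\end{equation}
Let $\sigma$ be an independent uniform sign. Take for $\pi_1$ the law of $(W,\sigma/2,\sigma\zeta\eta)$, and for $\pi_0$ the law of $(W,\sigma/2,-\sigma\zeta\eta)$.

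Given $(W,\zeta)$, the total count of a cell is Poisson with mean $\lambda=2nW/K\le L/(4e)$. Given also that the total is $l$, the three counts have law $A_l+\zeta A_l'$ under $\pi_1$ and $A_l-\zeta A_l'$ under $\pi_0$. Here $A_l$ and $A_l'$ do not depend on $(W,\zeta)$, and $\|A'_l\|_1\le1$. The probabilities in \eqref{eq:Y} are affine in $(b,u)$, so averaging over $\sigma$ gives $A_0'=A_1'=0$. Expanding $e^{-\lambda}$ and using \eqref{eq:moments},
\[
\|Q_1-Q_0\|_1\le2\sum_{l\ge2}\Big|\E\Big[\zeta e^{-\lambda}\frac{\lambda^l}{l!}\Big]\Big|\le2\sum_{l>L}\frac{(L/(2e))^l}{l!}\le2^{1-L}\le\frac1K.
\]
Averaging $g(s;\sigma/2,\sigma\zeta\eta)$ over $\sigma$ gives
\[
\frac{1+\cos s}2\cos(s\eta)+\eta\sin s\,\sin(s\eta)+\frac{\ii\zeta}4(1-\cos s)\sin(s\eta).
\]
Hence $|\bar g_1-\bar g_0|=(1-\cos s)|\sin(s\eta)|/(18\,\E W)$, which is at least $c\eta$ for $s\in(1,2)$. Also, $\sqrt{V/K}\le L^2K^{-1/2}=o(\eta)$ because $\beta<p/2$. By \eqref{eq:reduction},
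\[
\risk\gtrsim(n\log n)^{-\beta/p}.
\]
The same priors show that Lemma~\ref{lem:linear} is sharp. For $B=|Y|$, the functional $\E[Bf(U)]$ is within $o(\eta)$ in mean of $-\eta/(36\,\E W)$ under prior $0$, and of $0$ under prior $1$.

\paragraph{The kernel term.} Take $W\equiv1$ and $b\equiv-1/2$. Let $G$ be the smallest even integer with $8n\eta^2/K\le L/e$. Then $\eta^2/L\asymp K/n$ and $L/\eta\asymp T_m$. For $\gamma\in(0,1]$, let $\mu_\gamma$ be the signed measure on $[-\eta,\eta]$ with mass $1$ at $0$ and mass $-\omega_j/2$ at each of the points $\pm\gamma\eta\sqrt{z_j}/L$. It annihilates all polynomials of degree at most $2L$. Its positive and negative parts have the same mass, which lies in $[1,5]$. Normalize them to obtain the laws of $u$ under $\pi_1$ and $\pi_0$. By \eqref{eq:chi},
\[
\|Q_1-Q_0\|_1^2\le4\sum_{l>2L}\frac{(L/e)^l}{l!}\le4^{1-L}\le K^{-2}.
\]
By Lemma~\ref{lem:cheb}, $\E_{\pi_i}u^2\le18\eta^2/L\le CK/n$. Since $|g_u(s)-g_0(s)|\le2\min(1,|su|)$, the bound \eqref{eq:param} gives
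\[
V/K\le C\int\min(1,s^2/n)\,\d\Lambda_\circ\le C\risk^2.
\]

Let $\hat\mu_\gamma(s)=1-\sum_j\omega_j\cos(s\gamma\eta\sqrt{z_j}/L)$. By \eqref{eq:g}, $|\bar g_1-\bar g_0|\ge|\hat\mu_\gamma|/10-2\eta$. On the set $\Omega=\{|s|\ge18L/\eta\}$,
\[
\int_0^1\hat\mu_\gamma(s)\,\d\gamma\ge1-\frac{9L}{|s|\eta}\ge\frac12.
\]
So some $\gamma$ satisfies $\int_\Omega\hat\mu_\gamma^2\,\d\Lambda_\circ\ge\Lambda_\circ(\Omega)/4$. For this $\gamma$, we get $\|\bar g_1-\bar g_0\|_{L^2(\Lambda_\circ)}\ge(\frac1{20}-2\eta)\Lambda_\circ(\Omega)^{1/2}$. Now \eqref{eq:reduction} yields $\risk\ge c\Lambda_\circ(\Omega)^{1/2}-C\risk$, that is, $\risk\gtrsim\Lambda_\circ(\Omega)^{1/2}$. This holds for each coordinate of block $m$. A union bound over these coordinates gives $\risk\gtrsim\Lambda_m(|t_m|>CT_m)^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:upper}

The lower bound follows from part (i). For the upper bound, let $\I_0=\{m\in\I:\alpha_m<2\}$. For $m\in\I_0$, let $\Omega_m=\{t:|t_m|>T_mn^{-\gamma}\}$ with a small constant $\gamma>0$. Set $\hat\psi=\hat\psi_2$ on $\Omega=\bigcup_{m\in\I_0}\Omega_m$ and $\hat\psi=\hat\psi_1$ elsewhere. Our estimator is $\hat H_n=\|\Gamma\hat\psi\|_{L^2(\Lambda)}$. We show that
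\begin{equation}\label{eq:final}
\E\|\Gamma\hat\psi-\Gamma\psi\|_{L^2(\Lambda)}\lesssim\xi_n.
\end{equation}
By \eqref{eq:lip} and Lemma~\ref{lem:cf}, it suffices to bound $\int_{\Omega^c}e_1^2\,\d\nu$ and $\int_\Omega e_2^2\,\d\nu$ by $C\xi_n^2$ for $\nu\in\{\Lambda^{[0]},\dots,\Lambda^{[M]}\}$. Each such $\nu$ is a product measure whose $m$-th factor is $\Lambda_m$ or the point mass at zero.

\paragraph{Low frequencies.} Comparing exponents shows that $\delta_m^2\lesssim r_m$, $\delta_mT_m\le\log n$ and $r_mT_m\lesssim n^{-c}$. A block with $\alpha_m=\infty$ thus contributes at most $Cr_m^2$. For $m\in\I_0$, the tail assumption gives
\[
\delta_m^4\int_{|t_m|\le T_mn^{-\gamma}}|t_m|^4\,\d\Lambda_m\lesssim T_m^{-2\alpha_m}(\log n)^4n^{-\gamma(4-2\alpha_m)}\lesssim T_m^{-2\alpha_m}.
\]
The term $r_m^2\int_{|t_m|\le T_m}|t_m|^2\d\Lambda_m$ is at most $Cr_m^2$ if $\alpha_m>1$. If $\alpha_m\le1$, it is at most $Cr_m^2T_m^{2-2\alpha_m}\log n\lesssim T_m^{-2\alpha_m}$.

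\paragraph{High frequencies.} By the assumptions on the kernels, there is $\epsilon'\in(0,\epsilon)$, not depending on $\gamma$, with $\int\min(1,|t_j|/T_j)^2\d\Lambda_j\lesssim n^{-\epsilon'}$ for all $j\in\I$. Since $\nu$ is a product measure, for $m\in\I_0$,
\begin{align*}
\int_{\Omega_m}e_2^2\,\d\nu
&\lesssim n^{-\epsilon'}\Lambda_m\big(|t_m|>T_mn^{-\gamma}\big)+\int\min(1,|t_m|/T_m)^{2+p_m/\beta}\,\d\Lambda_m\\
&\lesssim n^{4\gamma-\epsilon'}T_m^{-2\alpha_m}+T_m^{-2\alpha_m}+T_m^{-(2+p_m/\beta)}\log n.
\end{align*}
The last term is at most $1/n$. Taking $\gamma\le\epsilon'/4$ proves \eqref{eq:final}. \qed

\subsection{Proof of Corollary~\ref{cor:operator}}

For the lower bound we argue as \citet{kalinke24}: the norm of an estimator $\hat C_n$ estimates $H(\P)$ with error at most $\|\hat C_n-C_\varepsilon\|_{\mathcal H_k}$. For the upper bound, Theorem~\ref{thm:spectral} shows that $k(\cdot,x)\mapsto e^{\ii\langle\cdot,x\rangle}$ extends to a real-linear isometry from $\mathcal H_k$ into the complex-valued space $L^2(\Lambda)$, regarded as a real Hilbert space. It maps $C_\varepsilon$ to $\Gamma\psi$. Project $\Gamma\hat\psi$ from Section~\ref{sec:upper} onto the range of this isometry, and let $\hat C_n$ be the preimage. The projection does not increase the distance to $\Gamma\psi$, so \eqref{eq:final} gives the claim. \qed

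\begin{thebibliography}{99}

\bibitem[Bach and Moulines(2013)]{bach13}
F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Cai and Low(2011)]{cai11}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39:1012--1041, 2011.

\bibitem[Cribeiro-Ramallo et~al.(2026)]{cribeiro26}
J.~Cribeiro-Ramallo, F.~Kalinke, and Z.~Szab\'o. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.

\bibitem[Forster and Warmuth(2002)]{forster02}
J.~Forster and M.~K. Warmuth. Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences}, 64:76--102, 2002.

\bibitem[Gretton et~al.(2005)]{gretton05}
A.~Gretton, O.~Bousquet, A.~Smola, and B.~Sch\"olkopf. Measuring statistical dependence with Hilbert-Schmidt norms. In \emph{Algorithmic Learning Theory}, 2005.

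\bibitem[Han et~al.(2020)]{han20}
Y.~Han, J.~Jiao, and R.~Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probability Theory and Related Fields}, 177:1243--1294, 2020.

\bibitem[Hoyer et~al.(2008)]{hoyer08}
P.~Hoyer, D.~Janzing, J.~Mooij, J.~Peters, and B.~Sch\"olkopf. Nonlinear causal discovery with additive noise models. In \emph{Advances in Neural Information Processing Systems}, 2008.

\bibitem[Kalinke and Szab\'o(2023)]{kalinke23}
F.~Kalinke and Z.~Szab\'o. Nystr\"om $M$-Hilbert-Schmidt independence criterion. In \emph{Uncertainty in Artificial Intelligence}, pages 1005--1015, 2023.

\bibitem[Kalinke and Szab\'o(2024)]{kalinke24}
F.~Kalinke and Z.~Szab\'o. The minimax rate of HSIC estimation for translation-invariant kernels. In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem[Lepski et~al.(1999)]{lepski99}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

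\bibitem[Mooij et~al.(2016)]{mooij16}
J.~Mooij, J.~Peters, D.~Janzing, J.~Zscheischler, and B.~Sch\"olkopf. Distinguishing cause from effect using observational data: Methods and benchmarks. \emph{Journal of Machine Learning Research}, 17:1--102, 2016.

\bibitem[Mourtada et~al.(2021)]{mourtada21}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy. Distribution-free robust linear regression. \emph{Mathematical Statistics and Learning}, 4:253--292, 2021.

\bibitem[Newey and Robins(2018)]{newey18}
W.~K. Newey and J.~M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

\bibitem[Orlitsky et~al.(2016)]{orlitsky16}
A.~Orlitsky, A.~T. Suresh, and Y.~Wu. Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences}, 113:13283--13288, 2016.

\bibitem[Peters et~al.(2014)]{peters14}
J.~Peters, J.~Mooij, D.~Janzing, and B.~Sch\"olkopf. Causal discovery with continuous additive noise models. \emph{Journal of Machine Learning Research}, 15:2009--2053, 2014.

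\bibitem[Pfister et~al.(2018)]{pfister18}
N.~Pfister, P.~B\"uhlmann, B.~Sch\"olkopf, and J.~Peters. Kernel-based tests for joint independence. \emph{Journal of the Royal Statistical Society, Series B}, 80:5--31, 2018.

\bibitem[Robins et~al.(2008)]{robins08}
J.~Robins, L.~Li, E.~Tchetgen, and A.~van~der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, pages 335--421, 2008.

\bibitem[Robins et~al.(2009)]{robins09}
J.~Robins, E.~Tchetgen~Tchetgen, L.~Li, and A.~van~der Vaart. Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321, 2009.

\bibitem[Sen and Sen(2014)]{sen14}
A.~Sen and B.~Sen. Testing independence and goodness-of-fit in linear models. \emph{Biometrika}, 101:927--942, 2014.

\bibitem[Smolyak(1963)]{smolyak63}
S.~A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Mathematics Doklady}, 4:240--243, 1963.

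\bibitem[Sriperumbudur et~al.(2010)]{sriperumbudur10}
B.~Sriperumbudur, A.~Gretton, K.~Fukumizu, B.~Sch\"olkopf, and G.~Lanckriet. Hilbert space embeddings and metrics on probability measures. \emph{Journal of Machine Learning Research}, 11:1517--1561, 2010.

\bibitem[Tsybakov(2009)]{tsybakov09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wornbard et~al.(2026)]{wornbard26}
J.~Wornbard, Z.~Shen, D.~Meunier, and A.~Gretton. Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526, 2026.

\bibitem[Wu and Yang(2019)]{wu19}
Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47:857--883, 2019.

\end{thebibliography}

\appendix

\section{Auxiliary Results}\label{sec:aux}

The first lemma is the classical maximal-volume argument. It replaces assumptions on the design.

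\begin{lemmaA}[Interpolation with bounded weights]\label{lem:interp}
Every finite family of points in a cube of side $h$ in $[-1,1]^p$ has a subfamily $(x_j)$ of at most $D$ points, called a basis, with the following property. For each point $x$ of the family there are weights $w_j\in[-1,1]$ such that $v(x)=\sum_jw_jv(x_j)$ for all polynomials $v$ of degree at most $\ell$. Any such weights satisfy $|f(x)-\sum_jw_jf(x_j)|\le Ch^\beta$ for all $f\in\mathcal C^\beta_p$.
\end{lemmaA}

\begin{proof}
Map each point to the vector of its $D$ monomials. Among these vectors, choose a basis of their span with maximal volume. By Cramer's rule, every vector of the family has coefficients in $[-1,1]$ in this basis. For the last claim, subtract from $f$ its Taylor polynomial on the cube.
\end{proof}

\begin{lemmaA}[Chebyshev weights]\label{lem:cheb}
For every integer $L\ge2$ there are $1=z_0<\dots<z_L=L^2$ and real $\omega_0,\dots,\omega_L$ such that $\sum_j\omega_jq(z_j)=q(0)$ for all polynomials $q$ of degree at most $L$, and
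\[
\sum_j|\omega_j|\le9,\qquad\sum_j|\omega_j|z_j\le18L.
\]
\end{lemmaA}

\begin{proof}
Let $q_L$ be the Chebyshev polynomial of degree $L$, moved affinely to $[1,L^2]$. Let $z_j$ be the points of this interval where $|q_L|=1$, and let $\omega_j$ be the value at $0$ of the $j$-th Lagrange polynomial. Both $\omega_j$ and $q_L(z_j)$ alternate in sign, so
\[
\sum_j|\omega_j|=|q_L(0)|=\frac12\Big[\Big(\frac{L+1}{L-1}\Big)^L+\Big(\frac{L-1}{L+1}\Big)^L\Big]\le9.
\]
With $\Pi(z)=\prod_j(z-z_j)$, we have $|\omega_j|z_j=|\Pi(0)/\Pi'(z_j)|$. In the affine coordinate $\cos x$ of the interval, $\Pi$ is proportional to $\sin x\,\sin(Lx)$. Hence $|\Pi'|$ takes one value at all interior nodes and twice this value at the two endpoints. It follows that $\sum_j|\omega_j|z_j=2L|\omega_0|\le18L$.
\end{proof}

\section{External Theorems}\label{sec:ext}

\begin{theoremA}[Bochner's theorem; Corollary~4 and Theorem~9 of \citealp{sriperumbudur10}]\label{thm:spectral}
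A continuous bounded translation-invariant kernel on $\R^d$ has the form $k(x,y)=\int e^{-\ii\langle x-y,t\rangle}\d\Lambda(t)$ for a finite nonnegative Borel measure $\Lambda$. If $Z$ and $Z'$ have characteristic functions $\psi$ and $\psi'$, then $\|\E k(\cdot,Z)-\E k(\cdot,Z')\|_{\mathcal H_k}=\|\psi-\psi'\|_{L^2(\Lambda)}$. The kernel is characteristic, meaning that this distance vanishes only for equal laws, if and only if $\Lambda$ has support $\R^d$.
\end{theoremA}

\begin{theoremA}[\citealp{forster02}; see also \citealp{mourtada21}]\label{thm:fw}
Let $\mathcal V$ be a linear space of bounded measurable functions of finite dimension $N$. There is an estimator $\tilde f$ with values in $[-1,1]$, based on $n$ i.i.d.\ copies of $(U,Y)$, with the following property. For every law of $(U,Y)$ with $|Y|\le1$, writing $P$ for the law of $U$ and $f=\E[Y\mid U=\cdot\,]$,
\[
\E\|\tilde f-f\|_{L^2(P)}^2\le\inf_{g\in\mathcal V}\|g-f\|_{L^2(P)}^2+\frac{CN}n,
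\]
where $C$ is an absolute constant.
\end{theoremA}

\end{document}
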